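# Range-Free Approximation in Nonconvex Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ε-Pareto set dominates every feasible solution of a multicriteria program up to the factor $1+\epsilon$. In general its size grows with the range of the objective values. We show that this dependence disappears when $n$ nonnegative polynomials of degree at most $D$ are maximized over a compact convex set. For $0<\epsilon\le1$, such a program has an ε-Pareto set with at most $3(18n^2D/\epsilon)^{n-1}$ elements, whatever the coefficients and the number of variables. For fixed $n$ the order in $D$ and $\epsilon$ is optimal. A scale-independent box algorithm finds such a set without knowing $D$, using at most $n+4$ times that many globally solved scalarizations. For convex programs we give an explicit construction, and we show that the worst-case size grows with $n$ at the exact exponential rate $1+1/\epsilon$.

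**Keywords:** multicriteria programs, nondominated set, approximation, polynomial optimization, Remez inequality

## 1 Introduction

A decision maker is usually shown a finite selection of alternatives in place of the whole nondominated set. Criteria come in unrelated units and may vary over many orders of magnitude. The accuracy of the selection should therefore be measured in relative terms, and its size should ideally not depend on the numbers that occur in the data.

This paper proves that both requirements can be met for a large class of nonconvex programs. We first place the result in the literature.

Klamroth, Tind and Wiecek (2002) let the current approximation serve as the unit ball of the distance function that measures its own error. This ball is a polytope for convex programs and a union of boxes for nonconvex ones. They proved a convergence rate in the convex bicriteria case and asked for results under more general assumptions. Rates of order $k^{-2/(n-1)}$ for polyhedral approximation after $k$ steps are treated in Lotov *et al.* (2004) and, more recently, in Alshahrani (2026). Our subject is the nonconvex distance function.

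An error of at most $\epsilon$ in that function means that the generating solutions form an ε-Pareto set. Papadimitriou and Yannakakis (2000) showed that $O((\ln R/\epsilon)^{n-1})$ solutions suffice for fixed $n$ if all objective values lie in $[1/R,R]$. The dependence on $R$ cannot be removed in general. Vassilvitskii and Yannakakis (2005) and Diakonikolas and Yannakakis (2009) compute sets of nearly minimum size, but do not improve this bound on the minimum itself.

The closest earlier result is the ratio covering theorem of Compton *et al.* (2026). They show that every compact convex subset of the nonnegative orthant is dominated, up to an absolute constant factor, by $2^{O(n)}$ of its points. From this they derive range-free bounds for ε-Pareto sets of convex sets. We know of no corresponding result for nonconvex polynomial objectives.

Our main result, Theorem 4.4, provides one. It covers nonnegative polynomials, nonnegative concave functions, norms of polynomial maps, and sums, products and maxima of these, all maximized over a compact convex set. Nonnegative indefinite quadratic objectives are one example. Another is given by the expected payoffs of independent mixed strategies in a finite game with nonnegative payoffs, where the bound depends neither on the payoffs nor on the number of strategies.

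The proof has two steps. First, a small relative sacrifice in all criteria is shown to lift every very small criterion value to a level that is independent of the data. Second, this property confines the parts of the nondominated set with small values to thin layers, which removes all logarithmic factors from the count.

The algorithm follows the box scheme of Klamroth *et al.* (2002) but selects its points differently. It uses a geometric grid, as in Papadimitriou and Yannakakis (2000) and Laumanns *et al.* (2002). Its subproblems are charged to points and local bounds, as in Dächert and Klamroth (2015) and Klamroth *et al.* (2015).

Section 2 fixes the setting. Section 3 gives sharp results for convex programs. Section 4, which can be read independently of Section 3, contains the nonconvex theory, and Section 5 lists what remains open.

## 2 Problem Formulation

We write $u\leqq w$ if $u_i\le w_i$ for all $i$, and then say that $u$ lies *below* $w$. Minima of vectors are taken componentwise, $\mathbf 1=(1,\dots,1)$, and $\mathbf e^i$ is the $i$th unit vector. An *antichain* is a set in which no vector lies below another.

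Let $n\ge2$ and consider

$$\max\ f(x)=(f_1(x),\dots,f_n(x))\quad\text{s.t. } x\in X. \tag{1}$$

Here $X\subseteq\mathbb R^m$ is nonempty, compact and convex, and the $f_i$ are continuous and nonnegative on $X$. We assume that $z_i^*=\max_X f_i>0$ for all $i$, since a criterion that vanishes identically can be dropped. Put

$$Z=f(X),\qquad K=\{z\geqq0:\ z\leqq y\text{ for some }y\in Z\}.$$

The program is called *convex* if $K$ is convex, as it is when all $f_i$ are concave.

**Definition 2.1** A solution $s$ *serves* a vector $y$ if $y\leqq(1+\epsilon)f(s)$. A set $S\subseteq X$ is an *ε-Pareto set* if every $y\in Z$ is served by some $s\in S$.

Let $B$ be the union of the boxes $[0,f(s)]$, $s\in S$. The definition says that $B\subseteq K\subseteq(1+\epsilon)B$. Equivalently, the distance function with unit ball $B$ is at most $1+\epsilon$ on $Z$.

**Definition 2.2** Let $D\ge1$ be an integer. A function $\varphi\ge0$ on $X$ has *order $D$* if for all $x,y\in X$ there is a real polynomial $p$ of degree at most $D$ with

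$$p(0)=\varphi(x),\qquad |p(t)|\le\varphi((1-t)x+ty)\quad\forall t\in[0,1].$$

It has *strong order $D$* if $p(t)=(1-t)^D\varphi(x)$ can always be taken.

A polynomial of degree at most $D$ that is nonnegative on $X$ has order $D$. So does $\|P(x)\|$ for any norm and any polynomial map $P$ of degree at most $D$, as one sees by applying a functional that norms $P(x)$. Sums and maxima preserve the order, and orders add under products.

Nonnegative concave functions have strong order 1. If $X\subseteq\mathbb R^m_{\geqq}$, polynomials of degree at most $D$ with nonnegative coefficients have strong order $D$.

## 3 Approximation in the Convex Case

Throughout this section $K$ is convex. It contains $z^*/n$ and hence has nonempty interior.

### 3.1 An Explicit Approximation

Fix an integer $r\ge0$. For each nonnegative integer vector $a$ with $\sum_i a_i=r$, let $z^a$ solve

$$\max\ \prod_{i=1}^n z_i^{\,a_i+1}\quad\text{s.t. } z\in K. \tag{2}$$

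These are nonsymmetric Nash bargaining solutions (Kalai, 1977). They are positive and nondominated, and so belong to $Z$.

**Theorem 3.1** Every $y\in K$ satisfies $y\leqq\frac{r+n}{r+1}z^a$ for one of the $\binom{r+n-1}{n-1}$ vectors $a$.

*Proof.* The claim defines a closed set of vectors $y$, so we may assume that $y$ is positive. Put $u^a_i=(a_i+1)/((r+n)z^a_i)$. Optimality in (2) gives $u^a\cdot z\le1$ for all $z\in K$. For two index vectors $a$ and $b$, the inequality of the means yields

$$\prod_i\Big(\frac{u^a_i}{u^b_i}\Big)^{\frac{b_i+1}{r+n}}\le\sum_i\frac{b_i+1}{r+n}\,\frac{u^a_i}{u^b_i}=u^a\cdot z^b\le1. \tag{3}$$

Choose $a$ to maximize $\Phi(a)=\prod_i(u^a_iy_i)^{a_i+1}/a_i!$, and set $p_i=u^a_iy_i$. By (3), every $b$ satisfies

$$\prod_i\frac{p_i^{\,b_i+1}}{b_i!}\le\Phi(b)\le\Phi(a).$$

For $j\neq i$ with $a_j\ge1$, the choice $b=a+\mathbf e^i-\mathbf e^j$ gives $a_jp_i/(a_i+1)\le p_j$. This also holds if $a_j=0$. Summing over $j\ne i$ and adding $p_i$, we obtain

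$$\frac{r+1}{a_i+1}\,p_i\le\sum_jp_j=u^a\cdot y\le1,$$

which is the assertion for coordinate $i$. $\square$

The last step is the lower quota property of Jefferson's apportionment method (Balinski and Young, 1982).

With $r+1=\lceil(n-1)/\epsilon\rceil$, a fixed list of at most $(e(1+1/\epsilon))^{n-1}$ problems (2) yields an ε-Pareto set of every convex program. For $n=2$, a list of $k$ problems gives $\epsilon=1/k$, which is best possible by Theorem 4.5(a).

### 3.2 The Exact Growth Rate

Let $N(n,\epsilon)$ be the smallest number such that every convex program with $n$ criteria has an ε-Pareto set of at most that size.

We use the net theorem (Haussler and Welzl, 1987; Blumer *et al.*, 1989) for translates of the orthant, which have VC-dimension $n$. It states that, for a probability measure on $\mathbb R^n$ and $0<\theta\le1$, some set of $O((n/\theta)\ln(2/\theta))$ points of the support meets every translate of measure at least $\theta$. Naszódi (2019) applies the net theorem in the same way to polytope approximation. The distribution in the lower bound is familiar from Verdú (1996).

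**Theorem 3.2** Let $\epsilon>0$ and $\beta=1+1/\epsilon$. With an absolute constant $C$,

$$\frac{\beta^{n-1}}{6en}\le N(n,\epsilon)\le Cn^2\beta^n\ln(2\beta).$$

In particular, $N(n,\epsilon)^{1/n}\to1+1/\epsilon$ as $n\to\infty$.

*Proof.* Put $s=1/(1+\epsilon)$, so that $1-s=1/\beta$. For $y\in K$, the orthant $sy+\mathbb R^n_{\geqq}$ contains the set $sy+(1-s)K\subseteq K$. It therefore has measure at least $\beta^{-n}$ under the uniform distribution on $K$. Take a net with $\theta=\beta^{-n}$ and replace each of its points by a point of $Z$ above it. This proves the upper bound.

For the lower bound, let $Y_1,\dots,Y_n$ be independent, each with an atom of mass $1-s$ at 0 and density $se^{-t}$ on $t>0$. Direct integration gives

$$\mathbb E\big[e^{\beta Y_i};\,Y_i\le v\big]=\beta^{-1}e^{s\beta v}\qquad(v\ge0). \tag{4}$$

By Markov's inequality, $\sum_iY_i\le2n$ with probability at least $1/2$. Hence, for some $T>0$, the event $\mathcal E=\{T-1/\beta\le\sum_iY_i\le T\}$ has probability at least $1/(6n\beta)$.

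Take $X=\{x\geqq0:\sum_ix_i\le T\}$ and $f(x)=x$, so that $Y\in Z$ on $\mathcal E$. For each $x\in X$, (4) gives

$$\Pr[\mathcal E,\ Y\leqq x/s]\le e^{1-\beta T}\beta^{-n}e^{\beta\sum_ix_i}\le e\beta^{-n}.$$

An ε-Pareto set must serve all outcomes in $\mathcal E$, so it has at least $\beta^{n-1}/(6en)$ elements. $\square$

## 4 Approximation in the Nonconvex Case

In this section all objectives have order $D$ and $0<\epsilon\le1$. We put $A=3n$ in general, and $A=3$ if all objectives have strong order $D$.

### 4.1 Lifting Small Criterion Values

In a convex program, a small criterion value can be raised by moving slightly towards a maximizer of that criterion. For polynomials, a prescribed short step may run into a zero of another objective. The next lemma shows that harmful step lengths are rare on a logarithmic scale.

The lemma is a polynomial relative of the shove theorem of Beurling (1933) for harmonic measure. Its proof adapts the usual interpolation proof of the Remez inequality, which we also need. That inequality implies that a polynomial $p$ of degree at most $D$ and a compact set $F\subseteq[0,1]$ of Lebesgue measure $|F|>0$ satisfy

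$$\max_{[0,1]}|p|\le(4/|F|)^D\max_F|p|; \tag{5}$$

see Borwein and Erdélyi (1995, Section 5.1).

**Lemma 4.1** Let $p$ be a real polynomial of degree at most $D$, let $\sigma>0$, and let $E=\{t\in(0,1]:|p(t)|<e^{-\sigma D}|p(0)|\}$. Then

$$\int_E\frac{dt}t\le2\ln\coth(\sigma/2).$$

*Proof.* We may assume that the integral is positive, and then $p(0)\ne0$. Let $0<\lambda<\int_Edt/t$ and $b=e^{-\lambda}$. With the Chebyshev polynomial $T_D$, put

$$T(t)=T_D\Big(\frac{1+b-2t}{1-b}\Big).$$

There are points $b=s_0<\dots<s_D=1$ with $T(s_k)=(-1)^k$.

Choose a compact set $E'\subseteq E$ with $\int_{E'}dt/t>\lambda$. Let $t_0=\min E'$, and let $t_k$ be the smallest point of $E'$ with $t_k\ge t_{k-1}s_k/s_{k-1}$. These points exist for all $k\le D$. Otherwise $E'$ would be covered by intervals $[t_{l-1},\,t_{l-1}s_l/s_{l-1})$ of total logarithmic length at most $\ln(s_D/s_0)=\lambda$.

For $j\ne k$, the ratio $t_k/t_j$ lies on the same side of 1 as $s_k/s_j$ and is at least as far from it. Lagrange interpolation, evaluated at 0, therefore gives

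$$|p(0)|\le\sum_k|p(t_k)|\prod_{j\ne k}\Big|1-\frac{t_k}{t_j}\Big|^{-1}\le e^{-\sigma D}|p(0)|\sum_k\prod_{j\ne k}\Big|1-\frac{s_k}{s_j}\Big|^{-1}.$$

The product $\prod_{j\ne k}(1-s_k/s_j)$ has sign $(-1)^k$, so the last sum equals $T(0)$. Since $T_D(v)\le(v+\sqrt{v^2-1})^D$ for $v\ge1$, we obtain

$$e^{\sigma D}\le T(0)\le\Big(\frac{1+\sqrt b}{1-\sqrt b}\Big)^D.$$

Thus $\sqrt b\ge\tanh(\sigma/2)$, that is, $\lambda\le2\ln\coth(\sigma/2)$. $\square$

**Lemma 4.2** For every $x\in X$ and $0<\tau\le1$ there is $x'\in X$ with

$$f_i(x')\ge\max\Big\{e^{-\tau D}f_i(x),\ \Big(\frac{\tau}{3n}\Big)^{AD}z^*_i\Big\},\qquad i=1,\dots,n.$$

*Proof.* Put $\sigma=\tau/n\le1/2$. We first raise a single criterion $j$. Let $y$ maximize $f_j$ and write $x_t=(1-t)x+ty$. Definition 2.2 provides polynomials $p_1,\dots,p_n,\tilde p$ of degree at most $D$ with

$$p_i(0)=f_i(x),\quad|p_i(t)|\le f_i(x_t),\qquad\tilde p(1)=z^*_j,\quad|\tilde p(t)|\le f_j(x_t).$$

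Let $F$ be the compact set of all $t\in[0,1]$ with $|p_i(t)|\ge e^{-\sigma D}p_i(0)$ for every $i$. Since $1/t$ is decreasing, Lemma 4.1 gives

$$\int_{|F|}^1\frac{dt}t\le\int_{(0,1]\setminus F}\frac{dt}t\le2n\ln\coth(\sigma/2).$$

Hence $|F|\ge\tanh^{2n}(\sigma/2)\ge(\sigma/3)^{2n}$. Applying (5) to $\tilde p$, we find $t\in F$ such that

$$f_i(x_t)\ge e^{-\sigma D}f_i(x)\ \ \forall i,\qquad f_j(x_t)\ge\big(\tfrac14(\sigma/3)^{2n}\big)^Dz^*_j.$$

Perform this step for $j=1,\dots,n$ in succession, each time starting from the point just obtained. The accumulated loss in any criterion is at most the factor $e^{-\tau D}\ge e^{-D}$. The final point therefore satisfies the first bound, and

$$f_j(x')\ge\big(\tfrac1{4e}(\sigma/3)^{2n}\big)^Dz_j^*\ge(\sigma/3)^{3nD}z_j^*,$$

because $(\sigma/3)^n\le1/36$.

For strong order $D$, take $t=1-e^{-\sigma}\ge\sigma/3$ in each step. Then $f_i(x_t)\ge e^{-\sigma D}f_i(x)$ and $f_j(x_t)\ge t^Dz^*_j$. After all $n$ steps, $f_j(x')\ge(\sigma/(3e))^Dz_j^*\ge(\sigma/3)^{3D}z^*_j$. $\square$

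### 4.2 Inner Approximation

Simply adding a worst approximated point in each iteration gives no uniform rate, even for a linear program. Let $K$ be the unit triangle, and start from the points $(1-t,t)$, $(\frac12,\frac12)$ and $(t,1-t)$ with $t$ small. A worst point is $(1-t',t')$ with $t'=2t/(1+2t)$. The distance function therefore stays above $3/2$ for at least about $\log_2(1/t)$ iterations. The procedure below avoids this by spending part of the tolerance on raising the smallest normalized criterion.

Put $q=\sqrt{1+\epsilon}$. For $g\in(\mathbb Z\cup\{\infty\})^n$ define

$$z(g)=(q^{-g_i}z^*_i)_{i=1}^n,\qquad G=\{g:\ z(g)\in K\},$$

where $q^{-\infty}=0$. Smaller indices correspond to better criterion vectors. All elements of $G$ are nonnegative, and $G$ contains every vector above one of its elements. Membership in $G$ is decided by one feasibility problem, which we count as a scalarization.

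For a finite set $P\subseteq G$ of finite vectors, let $U(P)$ consist of all vectors above some element of $P$. The *corners* of $P$ are the maximal elements of $\{0,1,\dots,\infty\}^n\setminus U(P)$. For a corner $h$, the point $z(h)/q$ is a local nadir point, in the sense of Klamroth *et al.* (2002), of the union of the boxes $[0,z(g)]$, $g\in P$. The only corner of the empty set is $(\infty,\dots,\infty)$.

The procedure uses the two subproblems

$$\max\{\lambda:\ f(x)\geqq z(h),\ f(x)\geqq\lambda z^*,\ x\in X\}, \tag{6}$$

$$\max\{f_i(x):\ f(x)\geqq z(g),\ x\in X\}. \tag{7}$$

> **Procedure: Balanced Inner Approximation**
>
> Compute $z^*$ and set $P=H=S=\emptyset$;
> **while** some corner $h$ of $P$ lies below no element of $H$ **do**
> &emsp;**if** $h-\mathbf 1\notin G$ **then** add $h$ to $H$
> &emsp;**else**
> &emsp;&emsp;Solve (6), with optimal value $\lambda$, and set $g=\min\{h,\lceil\log_q(1/\lambda)\rceil\mathbf 1\}$;
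> &emsp;&emsp;**for** $i=1,\dots,n$ **do**
> &emsp;&emsp;&emsp;Solve (7), with optimal value $\phi$, and set $g_i=\lceil\log_q(z_i^*/\phi)\rceil$
> &emsp;&emsp;**end for**
> &emsp;&emsp;Add $g$ to $P$, and add the last optimal solution of (7) to $S$
> &emsp;**end if**
> **end while**
> Output $S$

The procedure does not use $D$. Multiplying the objectives by positive constants changes neither $G$ nor the optimal solutions of any subproblem.

### 4.3 Convergence Rate

Put $\delta=(\ln q)/D<1$. For integers $1\le s\le1/\delta$ let

$$\ell(s)=\Big\lceil\frac A\delta\ln\frac{3n}{s\delta}\Big\rceil,\qquad M=\ell(1).$$

Lemma 4.2 with $\tau=s\delta$ translates into

$$g\in G\ \Longrightarrow\ \min\{g+s\mathbf 1,\ \ell(s)\mathbf 1\}\in G. \tag{8}$$

An arbitrary antichain in $\{0,\dots,M\}^n$ can have order $M^{n-1}$ elements, which would cost a factor $\ln^{n-1}(1/\delta)$. Antichains near the boundary of $G$ are smaller.

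**Lemma 4.3** Let $Q\subseteq\{0,\dots,M\}^n$ be an antichain such that $h+\mathbf 1\in G$ and $h-\mathbf 1\notin G$ for all $h\in Q$. Then

$$|Q|\le\Big(1+\frac{6(n-1)}A\Big)W^{n-1},\qquad\text{where } W=\frac{2An}\delta.$$

*Proof.* Let $J=\lfloor\log_2(1/\delta)\rfloor$ and $\ell_j=\ell(2^j)$, so that $M=\ell_0\ge\dots\ge\ell_J$. A member of an antichain is determined by any $n-1$ of its coordinates. Hence at most $(\ell_J+1)^{n-1}$ members of $Q$ have all coordinates at most $\ell_J$.

Every other member belongs to one of the classes

$$Q_{ij}=\{h\in Q:\ \ell_j<h_i=\max_lh_l\le\ell_{j-1}\},\qquad1\le i\le n,\quad1\le j\le J.$$

Fix a class, and let $h'$ denote $h$ with coordinate $i$ deleted. Suppose that $h,\tilde h\in Q_{ij}$ satisfy $\tilde h'\geqq h'+(2^j+2)\mathbf 1$. Applying (8) to $h+\mathbf 1$ shows that

$$\min\{h+(2^j+1)\mathbf 1,\ \ell_j\mathbf 1\}\in G.$$

This vector lies below $\tilde h-\mathbf 1$. In coordinate $i$ this follows from $\ell_j<\tilde h_i$, and in the other coordinates from the supposition. Thus $\tilde h-\mathbf 1\in G$, a contradiction.

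Consequently, each line parallel to $\mathbf 1$ contains at most $2^j+2\le2^{j+1}$ of the distinct points $h'$. These points lie in the grid $\{0,\dots,\ell_{j-1}\}^{n-1}$. The grid is covered by at most $(n-1)(\ell_{j-1}+1)^{n-2}$ such lines, since the first grid point on each line has a zero coordinate. Therefore

$$|Q|\le(\ell_J+1)^{n-1}+n(n-1)\sum_{j=1}^J2^{j+1}(\ell_{j-1}+1)^{n-2}. \tag{9}$$

Write $\nu=J-j$. We have $\frac12<2^J\delta\le1$, $A\ge3$, and $\ln(12n)+\frac23\le2n$. It follows that $2^{j+1}\le2^{1-\nu}/\delta$, that $\ell_J+1\le W$, and that

$$\ell_{j-1}+1\le\frac A\delta\Big(\ln(12n)+\nu\ln2+\frac23\Big)\le W\Big(1+\frac\nu{2n}\Big).$$

Since $(1+\nu/(2n))^{n-2}\le e^{\nu/2}$ and $\sum_{\nu\ge0}2^{-\nu}e^{\nu/2}<6$, the sum in (9) is at most $12W^{n-2}/\delta$. Substituting $1/\delta=W/(2An)$ completes the proof. $\square$

**Theorem 4.4** Let $X$ be compact and convex, let the continuous nonnegative objectives $f_1,\dots,f_n$ have order $D$, and let $0<\epsilon\le1$. If all subproblems are solved to global optimality, the procedure returns an ε-Pareto set with at most

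$$k=3\,(18n^2D/\epsilon)^{n-1}$$

elements, after at most $(n+4)k$ scalarizations. If the objectives have strong order $D$, the same holds with $k=2n\,(18nD/\epsilon)^{n-1}$.

*Proof.* We have $1/\delta=2D/\ln(1+\epsilon)\le3D/\epsilon$. Hence the bound of Lemma 4.3 is at most $k$ in both cases. We apply that lemma to $P$ and to $H$ at an arbitrary stage of the procedure.

*The set $P$.* Suppose that a corner $h$ satisfies $h-\mathbf 1\in G$. By (8) with $s=1$, we have $\min\{h,M\mathbf 1\}\in G$. Thus (6) is feasible, and its value is at least $q^{-M}$. The initial vector $g$ belongs to $G$ and lies below both $h$ and $M\mathbf 1$.

The inner loop keeps $g$ in $G$ and never increases it. After step $i$ we have $g-\mathbf e^i\notin G$, and this remains true as $g$ decreases. So the final $g$ is a minimal element of $G$, and the stored solution $s$ satisfies $f(s)\geqq z(g)$. The vector $g$ is new, because $g\leqq h$ and $h\notin U(P)$.

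Hence $P$ is an antichain in $\{0,\dots,M\}^n$ that satisfies the hypotheses of Lemma 4.3, and $|P|\le k$.

*The set $H$.* Since $P\subseteq\{0,\dots,M\}^n$, truncating coordinates at $M$ does not affect membership in $U(P)$. Every nonnegative vector outside $U(P)$ therefore lies below a corner, and all corners have their coordinates in $\{0,\dots,M-1,\infty\}$.

By the selection rule, a corner added to $H$ is not below an earlier element of $H$. It is not strictly above one either, because $U(P)$ only grows and the earlier element was maximal outside $U(P)$ when it was added. Thus $H$ is an antichain. The truncations $\bar h=\min\{h,M\mathbf 1\}$, $h\in H$, form an antichain of the same size.

For $h\in H$ we have $h-\mathbf 1\notin G$, and hence $\bar h-\mathbf 1\notin G$. Since $(\infty,\dots,\infty)\in G$, some coordinate $h_i$ is finite. Maximality of $h$ gives $h+\mathbf e^i\in U(P)$, and so $\bar h+\mathbf e^i\in U(P)\subseteq G$. In particular, $\bar h+\mathbf 1\in G$. Lemma 4.3 yields $|H|\le k$.

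*Cost.* Each iteration enlarges $P$ using $n+2$ scalarizations, or enlarges $H$ using one. The procedure therefore stops. Including the computation of $z^*$, it solves at most $n+(n+3)k\le(n+4)k$ scalarizations.

*Accuracy.* Let $y\in Z$, and put $h_i=\lceil\log_q(z^*_i/y_i)\rceil$, with $h_i=\infty$ if $y_i=0$. Then $z(h)\leqq y\leqq qz(h)$, and $h\in G$.

Suppose that $h+\mathbf 1\notin U(P)$ at termination. Then $h+\mathbf 1$ lies below a corner, and hence below some $\tilde h\in H$. This forces $\tilde h-\mathbf 1\in G$, which is false. So $g\leqq h+\mathbf 1$ for some $g\in P$, and the corresponding $s\in S$ satisfies

$$y\leqq q^2z(h+\mathbf 1)\leqq q^2z(g)\leqq(1+\epsilon)f(s).\qquad\square$$

For fixed $n$ and large $k$, an error of order $Dk^{-1/(n-1)}$ is thus attainable with $k$ scalarizations, uniformly over all programs of order $D$.

### 4.4 Lower Bounds

**Theorem 4.5** Let $0<\epsilon\le1$. There are programs on a simplex, whose objectives are polynomials of degree $D$ with nonnegative coefficients, such that every ε-Pareto set has at least

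(a) $(D/\epsilon)^{n-1}$ elements, for any $D\ge1$;

(b) $\big(nD/(120\epsilon)\big)^{n-1}$ elements, if $D\ge2$ and $\epsilon\le(D-1)e^{-n}$.

*Proof.* (a) Let $X=\{x\geqq0:\sum_ix_i=1\}$ and $f_i(x)=x_i^D$. If $x$ serves $f(y)$, then $y\leqq(1+\epsilon/D)x$. These points $y$ lie in a translate of $-(\epsilon/D)X$. Comparing $(n-1)$-dimensional volumes proves the claim.

(b) Put $a=\lfloor(D-1)e^{-n}/\epsilon\rfloor\ge1$ and $b=\lfloor n(D-1)/\epsilon\rfloor\ge a$. The coordinate sum takes at most $nb$ values on $\{0,\dots,a-1\}\times\{0,\dots,b\}^{n-1}$. Its largest level set $Q$ is an antichain with

$$|Q|\ge\frac{a(b+1)^{n-2}}n\ge\frac{e^{-n}}{2n^2}\Big(\frac{n(D-1)}\epsilon\Big)^{n-1}\ge\Big(\frac{nD}{120\epsilon}\Big)^{n-1},$$

where we used $2n^2e^n\le60^{n-1}$.

For $h\in Q$ let $c^h_i=e^{-\epsilon h_i}\in[e^{-n(D-1)},1]$. Let $X$ be the unit simplex in $\mathbb R^Q$, and define

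$$f(x)=\sum_{h\in Q}x_h^D\,c^h.$$

The vertices of $X$ are mapped to the points $c^h$.

Suppose that $x$ serves $c^h$, and let $x_g=1-t$ be a largest coordinate of $x$. Since $1+\epsilon<e^\epsilon$,

$$e^{-(D-1)e^{-n}}\le e^{-\epsilon a}<f_1(x)\le(1-t)^{D-1}\le e^{-(D-1)t}.$$

Hence $t<e^{-n}$, so $g$ is uniquely determined by $x$. Moreover,

$$f_i(x)\le(1-t)^Dc^g_i+t^D\le(1-t)c^g_i+te^{-n(D-1)}\le c^g_i .$$

Thus $c^h\leqq(1+\epsilon)c^g$. This implies $g\leqq h$, and so $g=h$. Each solution therefore serves at most one of the points $c^h$. $\square$

Part (a) shows that Theorem 4.4 is optimal in $D$ and $\epsilon$ for fixed $n$. Part (b) shows that, for small $\epsilon$, quadratic objectives already force a factor $n^{\Omega(n)}$ that is absent in the convex case. For strong order $D\ge2$ and $\epsilon$ as in (b), the worst-case size is $(\Theta(nD/\epsilon))^{n-1}$ with absolute constants.

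**Example 4.6** The hypotheses of Theorem 4.4 cannot simply be dropped. In each case below, one solution serves the listed vectors only on a bounded range of $\ln t$, where $t\in[1,R]$. The required size is therefore unbounded as $R\to\infty$.

1. *Rational objectives.* Take $f(x)=(x,1/x)$ on $[1,R]$, with the vectors $(t,1/t)$.
2. *A nonconvex feasible set.* Take $f(x)=x$ on $\{x\in[0,R]^2:x_1x_2\le1\}$, with the same vectors.
3. *An objective that changes sign.* Take $f(x)=(x_1,x_2,1-x_1x_2)$ on $[0,R]^2$, with the vectors $(t,1/(2t),1/2)$.

Maximization is essential as well. Minimizing $(x_1,x_2)$ over the convex set $\{x\in[0,R]^2:x_1x_2\ge1\}$ shows the same unbounded growth.

## 5 Conclusions

Convexity of the set of criterion vectors is not needed for range-free approximation. Nonnegative objectives of bounded order on a compact convex feasible set suffice. For a fixed number of criteria, a scale-independent box algorithm then attains the optimal order both in the number of points and in the number of scalarizations.

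Three questions remain. For general polynomials, the base of the worst-case size for small $\epsilon$ is determined only between the orders $nD/\epsilon$ and $n^2D/\epsilon$. The analysis concerns the balanced procedure and gives no rate for the original diagonal search of Klamroth *et al.* (2002). Finally, each scalarization is counted as one global optimization problem, and the cost of solving it is not addressed.

## References

M. Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324 (2026).

M. L. Balinski and H. P. Young. *Fair Representation*. Yale University Press, New Haven (1982).

A. Beurling. *Études sur un problème de majoration*. Thesis, Uppsala (1933).

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* **36** 929–965 (1989).

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, New York (1995).

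S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142 (2026).

K. Dächert and K. Klamroth. A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *Journal of Global Optimization* **61** 643–676 (2015).

I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing* **39** 1340–1371 (2009).

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* **2** 127–151 (1987).

E. Kalai. Nonsymmetric Nash solutions and replications of 2-person bargaining. *International Journal of Game Theory* **6** 129–133 (1977).

K. Klamroth, R. Lacour, and D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European Journal of Operational Research* **245** 767–778 (2015).

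K. Klamroth, J. Tind, and M. M. Wiecek. Unbiased approximation in multicriteria optimization. *Mathematical Methods of Operations Research* **56** 413–437 (2002).

M. Laumanns, L. Thiele, K. Deb, and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation* **10** 263–282 (2002).

A. V. Lotov, V. A. Bushenkov, and G. K. Kamenev. *Interactive Decision Maps*. Kluwer, Boston (2004).

M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete & Computational Geometry* **61** 686–693 (2019).

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st Symposium on Foundations of Computer Science*, pp. 86–92 (2000).

S. Vassilvitskii and M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science* **348** 334–356 (2005).

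S. Verdú. The exponential distribution in information theory. *Problems of Information Transmission* **32** 86–95 (1996).
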